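# A sharp lower bound on the number of switching-steps needed to randomize bipartite networks without giant hubs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Null models for mutation data are sampled by repeatedly switching pairs of edges in a bipartite network. For a network with $M$ edges and density $d$, the package BiRewire prescribes $N=\frac{M}{2(1-d)}\ln((1-d)M)$ steps, on the basis of a mean-field calculation. We ask how much smaller this number can be made, even for favourable degrees.

**Results:** Consider any degrees that have at least two realizations, largest degree $o(M/\ln M)$ and density bounded away from 1. We prove that the worst-case total variation mixing time is at least $(\frac12-o(1))N$. No regularity or sparsity is assumed. The constant $\frac12$ is attained, and the degree condition cannot be weakened to $O(M/\ln M)$. The result follows from a stronger bound in terms of the height of the Jaccard plateau, which is sharp at every fixed height below 1.

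**Supplementary information:** The formal proof of the lower bound follows the references.

## 1 INTRODUCTION

Tests of mutual exclusivity compare a binary matrix of alterations with random matrices having the same row and column sums (Ciriello *et al.*, 2012). These matrices are usually generated by the switching-algorithm, so the cost of a test is proportional to the number of steps per matrix. Milo *et al.* (2003) recommended $100M$ steps. Gobbi *et al.* (2014) replaced this by

$$N=\frac{M}{2(1-d)}\ln\big((1-d)M\big),\tag{1}$$

the time at which a mean-field estimate of the overlap with the original network comes within one edge of its limit. Their calculation uses the degrees only through $M$ and $d$. It leaves open whether some degree sequences can be randomized much faster.

Most rigorous work concerns upper bounds. Fu *et al.* (2026) proved polynomial mixing for all bipartite degree sequences. For non-bipartite graphs with largest degree $\Delta$ and $M\ge C\Delta^8$, Robertson (2026) proved a bound of $O(\Delta^2M\ln M)$.

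Lower bounds of order $M\ln M$ are known for special families. They include random transpositions and urn models (Diaconis and Shahshahani, 1981, 1987; Scarabotti, 1997), regular bipartite graphs of fixed degree (Tikhomirov and Youssef, 2024), and matchings with a fixed number of vertex types (Kortchemski *et al.*, 2026). In very sparse networks one can also count the edges that have never been selected. This argument weakens as degrees grow, because unselected edges are hidden among the edges that two networks share by chance.

The closest general lower bounds concern spin systems. Hayes and Sinclair (2007) obtained order $n\ln n$ for Glauber dynamics on graphs of bounded degree, and showed that this can fail for unbounded degree. Ding and Peres (2011) removed the degree restriction for the ferromagnetic Ising model by using monotonicity. Neither argument applies to the switching-algorithm, in which every edge interacts with every other and no monotonicity is available.

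Here we give what is, to our knowledge, the first lower bound of order $M\ln M$ covering all bipartite degree sequences with $\Delta=o(M/\ln M)$. Its constant and its degree condition are both best possible.

## 2 METHODS

Let $\Omega$ be the set of $n_r\times n_c$ binary matrices with row sums $r_i$ and column sums $c_j$, and let $\pi$ be the uniform distribution on $\Omega$. We always assume $|\Omega|\ge2$. Write $M$ for the number of ones (edges), $d=M/(n_rn_c)$ for the density, and $\Delta$ for the largest row or column sum. Asymptotic statements refer to sequences of margins with $M\to\infty$.

A *switching-step* selects two distinct edges $(i,j)$ and $(k,l)$ uniformly. It replaces them by $(i,l)$ and $(k,j)$ if both of these are absent. Rejected attempts count as steps, as in the derivation of (1). The chain is symmetric and irreducible (Ryser, 1957).

Let $D(k)$ be the total variation distance from $\pi$ after $k$ steps, maximized over starting matrices. Put $t_{\rm mix}=\inf\{k:D(k)\le1/4\}$.

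For a cell $e=(i,j)$, define

$$p_e=\pi(X_e=1),\qquad v_e=p_e(1-p_e),\qquad V=\sum_e v_e .$$

Two independent null matrices share $\bar x=\sum_ep_e^2=M-V$ edges on average. We call the corresponding Jaccard index $J=\bar x/(2M-\bar x)$ the *plateau*. By Cauchy–Schwarz, $\bar x\ge dM$, so

$$\frac VM=\frac{1-J}{1+J}\le1-d.\tag{2}$$

The mean-field fixed point of Gobbi *et al.* corresponds to equality in (2).

## 3 RESULTS

### 3.1 A lower bound on the number of switching-steps

**Theorem 1.** *Fix $\lambda\in(0,1]$ and $\varepsilon\in(0,1)$. Suppose that $\Delta=o(M/\ln M)$ and $V\le\lambda M$. Then $\liminf D(k)\ge1/2$ for $k=\lfloor(1-\varepsilon)M\ln M/(4\lambda)\rfloor$. Consequently,*

$$t_{\rm mix}\ge(1-o(1))\frac{M\ln M}{4\lambda}.$$

*If the inverse spectral gap is also $O(M\ln M)$, then the distance after $k$ steps is $1-o(1)$ from all but a fraction $o(1)$ of starting matrices.*

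**Corollary 2.** *If $\Delta=o(M/\ln M)$ and $d$ is bounded away from 1, then $t_{\rm mix}\ge(\frac12-o(1))N$.*

*Proof.* Pass to a subsequence on which $d\to d_0<1$. By (2), Theorem 1 applies with $\lambda=\min(1,1-d_0+\varepsilon)$ for every $\varepsilon>0$. ∎

A high plateau forces more steps than (1) prescribes. For example, if $\Delta=o(M/\ln M)$, $d\to0$ and $\liminf J>1/3$, then $t_{\rm mix}>N$ for large $M$.

The proof of Theorem 1 has three parts.

1. Following Ding and Peres (2011), we may assume a lower bound on the spectral gap, since otherwise the chain is already slow.
2. We show that cells relax at an average rate of at most $(1+o(1))2V/M^2$ per step (Lemmas 1 and 2). This turns the mean-field rate $2(1-d)/M$ into an inequality, and keeps the *mean* excess overlap well above $\sqrt M$.
3. We show that the excess is present *with high probability*. We compare two copies rewired from a common matrix, which makes approximation errors enter quadratically (Lemma 3). The approximations are built separately for three ranges of degrees.

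The third part is related to the eigenfunction method of Wilson (2004) and to the forward–backward martingales of Lyons and Zheng (1988). The similarity of two rewired copies was already used as a diagnostic by Gobbi *et al.*

### 3.2 Sharpness of the constant and of the degree condition

**Theorem 3.**

*(a) For every fixed $\lambda\in(0,1]$, there are margins with $\Delta=o(M/\ln M)$, $V\le\lambda M$, $V\sim\lambda M$ and $d\to0$ for which $t_{\rm mix}\sim M\ln M/(4\lambda)$. For $\lambda=1$, this gives $t_{\rm mix}\sim N/2$.*

*(b) For every fixed $A>0$, there are margins with $d=1/2$, $\Delta\sim AM/\ln M$ and $V<2$ for which $t_{\rm mix}\le(1+o(1))N/A$.*

By (b), both Theorem 1 and Corollary 2 become false if $o(M/\ln M)$ is replaced by $O(M/\ln M)$.

*Proof of (a).* The example is a slowed version of the many-urn model of Scarabotti (1997). We include the standard spectral calculation.

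Take $\kappa\to\infty$ rows with equal sums. Use $n=\kappa\lceil\exp\sqrt\kappa\,\rceil$ columns of sum 1 and $\lceil(1/\lambda-1)n/\kappa\rceil$ full columns. Then $M\ge n/\lambda$, $M\sim n/\lambda$, $V=n(1-1/\kappa)$, $d\to0$ and $\Delta=M/\kappa\sim M/\ln^2M$. Theorem 1 gives the lower bound.

A state is a word of length $n$ using each of $\kappa$ letters equally often. With probability $\alpha=n(n-1)/(M(M-1))$ a step transposes two random positions, and otherwise it does nothing.

By Diaconis and Shahshahani (1981) and Young's rule, the transposition walk has eigenvalues

$$\theta_\mu=\frac{\sum_i\mu_i(\mu_i-2i+1)}{n(n-1)},$$

indexed by partitions $\mu$ of $n$ with at most $\kappa$ parts. The multiplicity attached to $\mu$ is the number of states with RSK shape $\mu$.

Suppose $\mu_1=n-j$. Such a word becomes sorted after deleting $j$ letters, so these multiplicities total at most $(n\kappa)^j$. For large $n$, the formula also gives

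$$0\le\theta_\mu\le1-\max\{2j(n-j)/n^2,\ j/n\}.$$

The chain is transitive, so $4D(k)^2$ is at most the sum of the $2k$-th powers of its non-unit eigenvalues. Fix $\varepsilon\in(0,1/2)$, take $\alpha k\ge(1+4\varepsilon)n\ln n/4$, and split the sum at $j=\varepsilon n$:

$$4D(k)^2\le\sum_{j\ge1}(\kappa n^{-\varepsilon})^j+\kappa^n n^{-\varepsilon n/2}=o(1).$$

Finally, $n/\alpha\sim M/\lambda$. ∎

*Proof of (b).* Put $g=\lfloor(\ln n)/A\rfloor$ and take $n$ columns of sum $g+1$. Use $g$ full rows, $g$ empty rows, and two rows with sums $1$ and $n-1$. Then $M=(g+1)n$, $d=1/2$, $\Delta=n$ and $V=2(1-1/n)$.

A state is determined by the position of the edge in the row of sum 1. This edge moves to each other position with probability $\binom M2^{-1}$. Hence $D(k)\le\exp(-2kn/M^2)$, and $t_{\rm mix}\le M^2/n\sim N/A$. ∎

## 4 CONCLUSIONS

When $\Delta=o(M/\ln M)$ and the density is bounded away from 1, no knowledge of the degrees can reduce the BiRewire step count by more than a factor of two asymptotically, if the output must be nearly uniform from every start. For some degrees that factor is achieved. It arises because (1) waits for the excess overlap to fall to 1, whereas the excess is guaranteed to be detectable only down to about $\sqrt M$.

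These results are asymptotic and concern the distribution of the whole matrix. They do not say that $N/2$ or $N$ steps suffice for a given dataset, and a particular test statistic may converge sooner.

## SUPPLEMENTARY MATERIAL: FORMAL PROOF OF THEOREM 1

### S1 Setting and reduction

Delete empty rows and columns. This changes neither the chain nor $V$, and leaves at most $M^2$ cells. We write $\bar f=\mathbb E_\pi f$ and $\tilde f=f-\bar f$. The norm $\|\cdot\|$ is Euclidean, and $\lesssim$ hides constants independent of $M$.

Pass to continuous time, selecting each pair of edges at rate $1/M$. Writing $Y\sim X$ for matrices that differ by one switch, the generator and Dirichlet form are

$$Lf(X)=\frac1M\sum_{Y\sim X}\big(f(Y)-f(X)\big),\qquad 
\mathcal E(f)=\frac1{2M}\,\mathbb E\sum_{Y\sim X}\|f(Y)-f(X)\|^2 .$$

Let $P_s$ be the semigroup, $X(s)$ the stationary process, and $K$ the inverse spectral gap of $L$. For scalar or vector $f$,

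$$\mathbb E\|\tilde f\|^2\le K\mathcal E(f).\tag{3}$$

In particular, a function that changes by at most $B$ per switch has variance at most $KMB^2/4$.

**Proposition 1.** *Assume the hypotheses of Theorem 1 and $K=O(\ln M)$. Fix $\delta\in(0,1/2)$ and put $t=(1-\delta)\ln M/(2\lambda)$. Then the law of $(X(0),X(t))$ is at total variation distance $1-o(1)$ from $\pi\otimes\pi$.*

*Proposition 1 implies Theorem 1.* Take $\delta<\varepsilon$. The number of steps by time $t$ is Poisson with mean $(M-1)t/2$, so it exceeds $k$ with probability $1-o(1)$.

The distance in Proposition 1 is the average, over starting matrices, of the distance from $\pi$. Distance from $\pi$ is convex and does not increase with the number of steps. So if $K=O(\ln M)$, the average distance after $k$ steps is $1-o(1)$. This is the last assertion of the theorem.

Now suppose that $D(k)\le1/2-c$ along a subsequence, with $c>0$ fixed. Every non-unit eigenvalue $\theta$ of the discrete chain satisfies $|\theta|^k\le2D(k)$ (Levin and Peres, 2017, Chapter 12). Hence $1-\theta\ge2c/k$, so $K=O(\ln M)$. This gives $D(k)\to1$, a contradiction. ∎

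From now on we assume the hypotheses of Proposition 1, take $M$ large, and put

$$h=t/2,\qquad \lambda'=(1+\delta)\lambda,\qquad \Lambda=\exp\sqrt{\ln M}.$$

Thus $\Lambda=M^{o(1)}$, and $\Lambda$ exceeds every fixed power of $\ln M$.

For $e=(i,j)$, define

$$\beta_e=\frac{r_ic_j}M,\qquad u_i=\frac1M\sum_lX_{il}c_l,\qquad u'_j=\frac1M\sum_kX_{kj}r_k,\qquad T=XX^{\top}X.$$

An edge at $e$ is removed at rate $a_e$, and an empty cell $e$ is filled at rate $b_e$, where

$$a_e=\frac1M\sum_{k,l}X_{kl}(1-X_{il})(1-X_{kj}),\qquad 
b_e=\frac1M\sum_{k,l}(1-X_{kl})X_{il}X_{kj}=\beta_e-\frac{T_e}M .$$

We have $0\le a_e\le1$ and $\max(0,\beta_e-1)\le b_e\le\beta_e$. Expanding the products gives

$$\sigma_e:=a_e+b_e=1+\beta_e-u_i-u'_j,\qquad LX_e=b_e-\sigma_eX_e.\tag{4}$$

By stationarity,

$$\phi_e:=\mathcal E(X_e)=\mathbb E[X_ea_e]=\mathbb E[(1-X_e)b_e]\le p_e.\tag{5}$$

### S2 The average relaxation rate

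**Lemma 1.** *Under $\pi$, the entries of any one row are negatively associated. Moreover $\operatorname{Var}u_i\le1/r_i$, and for $0<y\le1$,*

$$\pi(\tilde u_i\ge y)\le\exp(-r_iy^2/3),\qquad \pi(|\tilde u_i|\ge y)\le2\exp(-2y^2M/\Delta).$$

*The corresponding statements hold for columns.*

*Proof.* A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use two published facts.

- Elementary symmetric polynomials are stable. Products, partial derivatives, positive rescalings of variables, and multi-affine parts of stable polynomials are stable or zero (Choe *et al.*, 2004).
- Binary random variables with a stable generating polynomial are negatively associated (Borcea *et al.*, 2009).

Let $g(\zeta)$ be the product, over $k\ne i$, of the elementary symmetric polynomials of degree $r_k$ in the column variables $\zeta_j$. For a binary vector $x$, the coefficient of $\prod_j\zeta_j^{c_j-1+x_j}$ in $g$ counts the matrices whose $i$-th row is $\mathbf 1-x$.

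Differentiate $c_j-1$ times in each $\zeta_j$, take the multi-affine part, and replace $\zeta_j$ by $\zeta_j/c_j$. The result is a positive multiple of the generating polynomial of the complement of row $i$. So this complement is negatively associated, and hence so is the row.

By (5), $p_e\ge(1-p_e)(\beta_e-1)$, that is, $1-p_e\le1/\beta_e$. The summands $(c_l/M)(X_{il}-p_{il})$ of $\tilde u_i$ are therefore at most $1/r_i$, and their variances sum to at most $1/r_i$. Their squared ranges sum to at most $\Delta/M$.

The claims follow from negative correlation, the one-sided Bernstein inequality and Hoeffding's inequality. The last two apply because negative association bounds the exponential moments by their values for independent variables (Dubhashi and Ranjan, 1998). ∎

**Lemma 2.** *We have $\sum_e\phi_e\le(1+o(1))V^2/M$ and $V\gtrsim M/\ln M$.*

*Proof.* Put $\rho=K\Delta/M=o(1)$ and $S=M\sum_e\phi_e$. Thus $S$ is twice the expected number of available switches. By (3),

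$$V\le KS/M,\qquad\text{so}\qquad \Delta V\le\rho S.\tag{6}$$

Call a row *active* if it is not constant on $\Omega$. Let $x$ be a possible value of an active row, with probability $\pi_x<1$. From any other value, the row jumps to $x$ at rate at most $\Delta/M$. Applying (3) to the indicator of this value gives $\pi_x(1-\pi_x)\le\rho(1-\pi_x)$, so $\pi_x\le\rho$.

The quantity $V_i=\sum_jv_{ij}$ is at least the probability that two independent copies of row $i$ differ. Hence $V_i\ge1-\rho$ for active rows, and there are at most $2V$ active rows. All row sums below run over these rows.

Let $H_{ik}=r_i-(XX^\top)_{ik}$ be the number of columns with a one in row $i$ and a zero in row $k$. Then $\tilde H_{ik}=\tilde H_{ki}$, and

$$S=\sum_{i\ne k}\mathbb E[H_{ik}H_{ki}]=\sum_{i\ne k}\bar H_{ik}\bar H_{ki}+W,\qquad W=\sum_{i\ne k}\operatorname{Var}H_{ik}.$$

A switch changes at most $8\Delta$ of the $H_{ik}$, each by 1. So (3) gives $W\le2\rho S$.

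Fix $i\ne k$. Put $A_j=\mathbb E[X_{ij}(1-X_{kj})]$ and $B_j=\mathbb E[X_{kj}(1-X_{ij})]$. Pairing each switch with its reverse shows that

$$\mathbb E[X_{ij}(1-X_{kj})H_{ki}]=\mathbb E[X_{kj}(1-X_{ij})H_{ik}].$$

It follows that $A_j\bar H_{ki}-B_j\bar H_{ik}=-\operatorname{Cov}(X_{ij}-X_{kj},H_{ik})$. Both $A_j\bar H_{ki}$ and $B_j\bar H_{ik}$ sum over $j$ to $\bar H_{ik}\bar H_{ki}$. Therefore

$$\bar H_{ik}\bar H_{ki}=\sum_j\min(A_j\bar H_{ki},B_j\bar H_{ik})+\frac12\sum_j|\operatorname{Cov}(X_{ij}-X_{kj},H_{ik})|.\tag{7}$$

For the first sum, let $\gamma_{ikj}=-\operatorname{Cov}(X_{ij},X_{kj})$, which is nonnegative by Lemma 1. Column sums are fixed, so $\sum_{k\ne i}\gamma_{ikj}=v_{ij}$. We have $A_j=p_{ij}(1-p_{kj})+\gamma_{ikj}$, and similarly for $B_j$. Bounding a minimum by a geometric mean and using Cauchy–Schwarz, the first sum is at most

$$\sqrt{\bar H_{ik}\bar H_{ki}V_iV_k}+\Delta\sum_j\gamma_{ikj}.$$

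For the second sum, negative correlation and the fixed row sum give $\operatorname{Var}(\sum_j\pm X_{ij})\le2V_i$ for any choice of signs. Hence

$$\sum_j|\operatorname{Cov}(X_{ij},H_{ik})|\le\sqrt{2V_i\operatorname{Var}H_{ik}},$$

and likewise for row $k$.

Now sum (7) over $i\ne k$ and apply Cauchy–Schwarz, using the bound on the number of active rows:

$$S-W\le V\sqrt S+\Delta V+2V\sqrt W .$$

Thus $(1-3\rho)\sqrt S\le(1+\sqrt{8\rho})V$, which is the first claim. Substituting it in (6), and using $V>0$, gives $V\ge(1-o(1))M/K$. ∎

Call a cell *slow* if $v_e\ge M^{-3}$ and $\phi_e\le\lambda'v_e$. Call a set of slow cells *large* if its variances $v_e$ have sum $\gtrsim M/\ln M$.

By Lemma 2 and $V\le\lambda M$, the cells with $\phi_e>\lambda'v_e$ have total variance at most $(1+o(1))V/(1+\delta)$. Those with $v_e<M^{-3}$ contribute at most $1/M$. So the set of all slow cells is large.

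Consider the following classes of cells:

- **Class I:** $c_j>\sqrt M$ and $r_i\le\Lambda\sqrt M$.
- **Class II:** $\Lambda\le r_i,c_j\le\sqrt M$.
- **Class III:** $r_i,c_j\le\sqrt M$ and $\min(r_i,c_j)<\Lambda$.

Together with the transpose of Class I, they cover all but at most $2M/\Lambda$ cells. After transposing and passing to subsequences if necessary, **one class contains a large set $\mathcal C$**. It suffices to prove Proposition 1 in each case.

### S3 Two rewired copies

For a large set $\mathcal C$, let $\xi=(X_e-p_e)_{e\in\mathcal C}$. The spectral theorem and Jensen's inequality give

$$\Gamma:=\mathbb E\|P_h\xi\|^2\ge\sum_{e\in\mathcal C}v_e\exp(-t\phi_e/v_e)\ge M^{1/2+\delta^2/2-o(1)}.\tag{8}$$

**Lemma 3.** *Let $\Psi_s:\Omega\to[-1,1]^{\mathcal C}$ be continuously differentiable in $s\in[0,h]$, with $\Psi_0=\xi$. Suppose that each switch changes $\Psi_s$ by at most 4 in $\ell^1$. Define*

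$$Q_s=L\Psi_s-\partial_s\Psi_s,\qquad R=\int_0^hQ_{h-s}(X(s))\,ds,$$

$$\eta^2=\sum_{e\in\mathcal C}\mathbb E\Big[\mathbb E\big(|R_e|\,\big|\,X(0)\big)^2\Big]+\sum_{e\in\mathcal C}\mathbb E(|R_e|-3h)_+ .$$

*If $\eta^2=o(\Gamma+\mathbb E\|\Psi_h\|^2)$, then the conclusion of Proposition 1 holds.*

*Proof.* Write $\Psi=\Psi_h(X(0))$. Dynkin's formula gives

$$\xi(X(h))=\Psi+Z+R,$$

where $Z$ is the terminal value of a martingale started at 0. Its jumps have $\ell^1$ norm at most 4 and occur at rate at most $M/2$. So for any fixed vector $z$,

$$\mathbb E[\langle z,Z\rangle^2\mid X(0)]\le8hM\|z\|_\infty^2.\tag{9}$$

Conditioning on $X(0)$ shows that $|\sqrt\Gamma-(\mathbb E\|\Psi\|^2)^{1/2}|\le\eta$. Hence $\mathbb E\|\Psi\|^2\sim\Gamma$ and $\eta^2=o(\Gamma)$.

Run a second, conditionally independent copy from $X(0)$, and mark its variables with primes. By reversibility, the two endpoints have the same joint law as $(X(0),X(t))$.

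Let $F=\langle\xi,\xi'\rangle$ be evaluated at these endpoints. Let $\hat R$ be $R$ with each coordinate clipped to $[-3h,3h]$. Then

$$F-\|\Psi\|^2=\langle Z,\xi'\rangle+\langle\Psi+\hat R,Z'\rangle+\langle R-\hat R,\xi'\rangle+\langle\hat R,R'\rangle+\langle\Psi,\hat R+R'\rangle .$$

We bound the expected absolute value of each term.

- The first two are $O(h^{3/2}\sqrt M)$, by (9) applied conditionally on the other copy.
- The third is at most $\eta^2$, because $\|\xi'\|_\infty\le1$.
- The fourth is at most $\eta^2$, by conditional independence.
- The fifth is at most $2\eta(\mathbb E\|\Psi\|^2)^{1/2}$, by conditioning on $X(0)$.

All five are $o(\Gamma)$, by (8). A switch changes $\|\Psi\|^2$ by at most 8, so its variance is at most $16KM=o(\Gamma^2)$. Thus $F/\Gamma\to1$ in probability.

Under $\pi\otimes\pi$, conditioning on one matrix and applying (3) gives $\mathbb EF^2\le4KM=o(\Gamma^2)$. The event $\{F>\Gamma/2\}$ therefore separates the two laws. ∎

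### S4 Class I: heavy columns

View a row as a set of occupied columns, and put $w=X^\top X$. An edge of that row moves from column $j$ to an unoccupied column $l$ at rate

$$q_{jl}=(c_l-w_{jl})/M.$$

We approximate each row by the exclusion process with the averaged rates

$$\bar q_{jl}=z_l-y_{jl},\qquad z_l=c_l/M,\qquad y_{jl}=\bar w_{jl}/M.$$

Here $y$ is symmetric, and

$$\sum_lz_l=1,\qquad 0\le y_{jl}\le\min(z_j,z_l),\qquad \sum_ly_{jl}\le1.\tag{10}$$

Add a dummy column $o$ with $z_o=0$ and $y_{ol}=0$ for all $l$. This preserves (10), and no particle ever jumps to $o$.

**Lemma 4.** *Two copies of this process, started from $A\cup\{j\}$ and $A\cup\{l\}$ with distinct $j,l\notin A$, can be coupled so that they always differ in the position of at most one particle. Under this coupling, for every $m\notin\{j,l\}$, the probability that they ever differ at $m$ before time $h$ is at most $56h^3\max(z_j,z_l)$.*

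*Proof.* Let $A$ denote the current common set and $\{j,l\}$ the current pair of discrepancies. Couple the moves as follows.

- Moves from $A$ to a column empty in both copies are made together.
- The move $j\to l$ in the first copy and the move $l\to j$ in the second are made separately. Either one merges the copies.
- For $m$ empty in both copies, the moves $j\to m$ and $l\to m$ are made together at the smaller of their rates. This merges the copies.
- For $m\in A$, the moves $m\to l$ in the first copy and $m\to j$ in the second are made together at the smaller of their rates. This also merges the copies.

In the last two cases, the excess rate moves one copy alone, and $m$ replaces one member of the pair. After merging, the copies move together.

Put $z^*=\max(z_j,z_l)$ and $g=z_j+z_l$, both set to zero after merging. Each column enters the pair at rate at most $z^*$. Let $n=|A|$, $\gamma=1/(nh)$ and $f=\min(z^*,\gamma)$, with $\gamma=\infty$ if $n=0$.

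*Drift of $f$.* If $z^*\ge\gamma$, then $f$ cannot increase. Suppose $z^*<\gamma$. For an empty $m$, put $y^*=\max(y_{jm},y_{lm})\le\min(z^*,z_m)$. The contribution of $m$ to the drift is at most

$$y^*(z_m-z^*)_+-(z_m-y^*)z^*\le0 .$$

The columns in $A$ contribute at most $nz^*\gamma=f/h$. By Grönwall's inequality, $\mathbb Ef(s)\le3z^*(0)$ for $s\le h$.

*Drift of $g$.* Empty columns contribute at most $\sum_mz^*z_m\le g$. The columns in $A$ contribute at most

$$\sum_{m\in A}\big[\bar q_{mj}(z_m-z_j)+\bar q_{ml}(z_m-z_l)\big]\le z_j(2-nz_j)+z_l(2-nz_l).$$

Here we used $\bar q_{mj}\le z_j$ and $\sum_{m\in A}\bar q_{mj}\ge nz_j-1$. The total drift is therefore at most

$$g(3-ng/2)\le3\min(g,6/n)\le18hf .$$

Hence $\mathbb Ez^*(s)\le\mathbb Eg(s)\le56h^2z^*(0)$ for $s\le h$. Integrating the entry rate of $m$ over $[0,h]$ finishes the proof. ∎

*Proof of Proposition 1 for Class I.* Let $\psi_s(x)$ be the vector of occupation probabilities of the real columns at time $s$, for the averaged process started from $x$. Writing $X_i$ for row $i$, set

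$$\Psi_{s,ij}(X)=\psi_s(X_i)_j-p_{ij}.$$

A switch moves one particle in each of two rows. By Lemma 4, it changes $\Psi_s$ by at most 4 in $\ell^1$.

Put $U_{A,l}=\psi_s(A\cup\{l\})-\psi_s(A\cup\{o\})$. Its coordinate $l$, which we call *diagonal*, has modulus at most 1. By Lemma 4, its other coordinates have $\ell^1$ norm at most 2 and $\ell^\infty$ norm at most $56h^3z_l$. Their Euclidean norm is thus at most $11h^{3/2}\sqrt{z_l}$.

With $x=X_i$, the backward equation for $\psi_s$ shows that row $i$ of $Q_s$ is the restriction to $\mathcal C$ of

$$\sum_{j\in x}\sum_{l\notin x}\tilde q_{jl}\,U_{x\setminus j,\,l}\;-\;\sum_{j\in x}\Big(\sum_{l\notin x}\tilde q_{jl}\Big)U_{x\setminus j,\,j}.\tag{11}$$

Let $\omega_{jl}=|\tilde q_{jl}|=|\tilde w_{jl}|/M$, which is symmetric. Since $\sum_lw_{jl}=Mu'_j$,

$$\Big|\sum_{l\notin x}\tilde q_{jl}\Big|\le|\tilde u'_j|+\sum_{l\in x}\omega_{lj}.\tag{12}$$

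The count $w_{jl}$ changes by at most 1 per switch and decreases at rate at most $2w_{jl}$. By reversibility, $\mathcal E(w_{jl})\le2\bar w_{jl}$. Therefore

$$\mathbb E\omega_{jl}^2\le2K\bar w_{jl}/M^2\le2Kz_l/M.\tag{13}$$

*Diagonal coordinates.* By (12), their total contribution to (11) at column $m$ has modulus at most $\sum_{j\in x}\omega_{jm}+X_{im}|\tilde u'_m|$. By Cauchy–Schwarz, the sum of the squares over all rows is at most

$$2M\sum_j\omega_{jm}^2+2c_m(\tilde u'_m)^2 .$$

This has mean at most $4K+2$, by (13), the bound $\sum_jw_{jm}\le M$ and Lemma 1. Class I involves at most $\sqrt M$ columns. So the diagonal part of $Q_s$ has mean squared norm at most $(4K+2)\sqrt M$.

*Other coordinates.* By (12) and the symmetry of $\omega$, their contribution to (11) has norm at most $11h^{3/2}\sum_{j\in x}G_j$, where

$$G_j=\sum_l\omega_{jl}\sqrt{z_l}+|\tilde u'_j|\sqrt{z_j}.$$

Minkowski's inequality, (13) and Lemma 1 give $\mathbb EG_j^2\le(\sqrt{2K}+1)^2/M$. Rows meeting Class I have $r_i\le\Lambda\sqrt M$. Summing over these rows,

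$$\mathbb E\sum_i\Big(\sum_{j\in X_i}G_j\Big)^2\le\Lambda\sqrt M\sum_jc_j\,\mathbb EG_j^2\le(\sqrt{2K}+1)^2\Lambda\sqrt M .$$

Thus $\mathbb E\|Q_s\|^2\le M^{1/2+o(1)}$, uniformly for $s\le h$. By stationarity,

$$\eta^2\le2\,\mathbb E\|R\|^2\le M^{1/2+o(1)}=o(\Gamma),$$

so Lemma 3 applies. ∎

### S5 Class II: intermediate degrees

*Proof of Proposition 1 for Class II.* All sums over $e$ in this section run over Class II. For these cells, $\beta_e\le1$ and $0\le\sigma_e\le2$.

Put $f_e=X_e|\tilde\sigma_e|$ and $m_e=\mathbb Ef_e^2$. By (4), $f_e^2\le2X_e(\tilde u_i^2+(\tilde u'_j)^2)$. Lemma 1 gives $\mathbb E\sum_jX_{ij}\tilde u_i^2\le1$ for each row, and similarly for each column.

At most $M/\Lambda$ rows and $M/\Lambda$ columns are involved, and $\beta_e\le\min(r_i,c_j)/\sqrt M$. Hence

$$\sum_em_e\le4M/\Lambda,\qquad \sum_e\beta_em_e\le4\sqrt M.\tag{14}$$

Remove from $\mathcal C$ the cells with $m_e>v_e/h^3$. Their total variance is at most $4h^3M/\Lambda$, so $\mathcal C$ remains large.

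*Fluctuations of $b_e$.* For a switch $X\to Y$, put $B=Y-X$. Then

$$T(Y)-T(X)=BX^\top X+YB^\top X+YY^\top B .$$

Consider one of the four nonzero entries $(k,l)$ of $B$. In the first term it contributes, up to sign, a row of $X^\top X$. On Class II the entries of this row are at most $\sqrt M$, and they sum to at most $M$. Its squared norm there is thus at most $M^{3/2}$.

The third term is symmetric to the first. In the middle term the entry contributes an outer product of squared norm $r_kc_l$. Cell $(k,l)$ changes at mean rate $2\phi_{kl}\le2$, so (3) gives

$$\sum_e\operatorname{Var}b_e\lesssim\frac K{M^2}\Big(M^{5/2}+\sum_{k,l}r_kc_l\Big)\lesssim K\sqrt M.\tag{15}$$

*The approximation.* Take $\Psi_{s,e}=\exp(-\bar\sigma_es)\,\xi_e$. This changes by at most 4 in $\ell^1$ per switch. By (4) and $\mathbb E LX_e=0$,

$$Q_{s,e}=\exp(-\bar\sigma_es)(LX_e+\bar\sigma_e\xi_e)=\exp(-\bar\sigma_es)\big(\tilde b_e-X_e\tilde\sigma_e+\mathbb E[X_e\tilde\sigma_e]\big).$$

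The first expression shows that $|Q_{s,e}|\le3$, so the second sum in $\eta^2$ vanishes. The second expression gives

$$\big\|\mathbb E(|R_e|\mid X(0))\big\|_{L^2}\le\int_0^h\exp(-\bar\sigma_e(h-s))\Big(\sqrt{\operatorname{Var}b_e}+2\|P_sf_e\|_{L^2}\Big)ds.\tag{16}$$

Let $\chi(s)=\mathbb E[f_e(X(0))^2X_e(s)]$, so that $\chi(0)=m_e$. Since $f_e=f_eX_e$, reversibility and Cauchy–Schwarz give

$$\|P_sf_e\|_{L^2}^2=\mathbb E[f_e(X(0))f_e(X(2s))]\le\chi(2s).$$

By Lemma 1, $\pi(\tilde\sigma_e<-1/h)\le2\exp(-\Lambda/(12h^2))\le M^{-3}$. Using (4) and $f_e^2\le4$, we obtain

$$\chi'(s)\le\beta_em_e-(\bar\sigma_e-1/h)\chi(s)+8M^{-3}.$$

Hence, for $s\le h$,

$$\chi(2s)\lesssim m_e\exp(-2\bar\sigma_es)+h\beta_em_e+hM^{-3}.$$

Insert this in (16), square, and sum over $\mathcal C$. Using (14), (15) and $m_e\le v_e/h^3$,

$$\eta^2\lesssim h^2K\sqrt M+h^3\sqrt M+\frac1h\sum_{e\in\mathcal C}v_e\exp(-2\bar\sigma_eh).$$

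The first two terms are $o(\Gamma)$ by (8), and the last equals $\mathbb E\|\Psi_h\|^2/h$. So Lemma 3 applies. ∎

### S6 Class III: sparse cells

*Proof of Proposition 1 for Class III.* Here $\beta_e\le\Lambda/\sqrt M$. For $e\in\mathcal C$, (3) and (5) give $0<v_e\le K(1-p_e)\beta_e$, so $p_e\le K\Lambda/\sqrt M$. Two independent matrices therefore share at most $K\Lambda\sqrt M$ edges of $\mathcal C$ on average.

By Markov's inequality, it suffices to show that $X(0)$ and $X(t)$ share at least $M^{1/2+\delta^2/3}$ edges of $\mathcal C$ with probability $1-o(1)$.

Put $y=(\Delta\ln M/M)^{1/4}=o(1)$. Let $\mathcal G$ be the set of matrices on which all $|\tilde u_i|$ and $|\tilde u'_j|$ are at most $y$. By Lemma 1,

$$\pi(\mathcal G^c)\le4M^{1-2/y^2}\le M^{-4}.$$

The stationary process thus visits $\mathcal G^c$ by time $t$ with probability at most $(1+Mt/2)M^{-4}=o(1)$.

On $\mathcal G$, the rate $a_e=\sigma_e-b_e$ is within $2y+\beta_e=o(1)$ of $\bar\sigma_e$. For a slow cell we have $p_e\ge M^{-3}$ and

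$$\lambda'p_e\ge\phi_e\ge(p_e-M^{-4})\min_{\mathcal G}a_e .$$

Hence $a_e\le\lambda'+o(1)$ throughout $\mathcal G$, uniformly for $e\in\mathcal C$.

Let $n(s)$ count the edges of $X(0)$ in $\mathcal C$ that have not been removed by time $s$. The variable $n(0)$ has mean $\gtrsim M/\ln M$ and variance $O(KM)$. So $n(0)\ge M^{1-o(1)}$ with probability $1-o(1)$.

Stop at time $t$, on leaving $\mathcal G$, or when $n<\sqrt M$, whichever comes first. Until then, $n$ decreases by at most 2 at a time, with mean rate of loss at most $(\lambda'+o(1))n$.

So $\ln n$ has jumps of size $O(M^{-1/2})$ and drift at least $-\lambda'-o(1)$. Its martingale part has variance $O(t/\sqrt M)$. With probability $1-o(1)$, at the stopping time,

$$\ln n\ge\ln n(0)-(\lambda'+o(1))t-1\ge\big(\tfrac12+\tfrac{\delta^2}2-o(1)\big)\ln M .$$

This rules out stopping because $n<\sqrt M$. Hence, with probability $1-o(1)$, the stopping time is $t$ and $n(t)\ge M^{1/2+\delta^2/3}$. ∎

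This proves Proposition 1 in all three cases, and completes the proof of Theorem 1.
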